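# The Price of Decomposing End-to-End Latency Guarantees in Hierarchical Network Slice Management

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical network slice management, an end-to-end (E2E) controller replaces a probabilistic latency requirement by one contract per domain. Recent work learns the best such decomposition online, but does not determine how far the best decomposition is from centralized control. We determine this gap for $n$ domains with independent, otherwise arbitrary delays and contracts of $K$ clauses, where a clause bounds the expectation of any function of the local delay. The *price of decomposition* is the factor by which the deadline must grow before contracts can certify everything that centralized control achieves, at exactly the same reliability. With one clause, as in the standard percentile split, the price is exactly $n$. With two clauses it is at most $9$, and its supremum over $n$ tends to $2$ as the reliability tends to one. Our main result is that the price with $K\ge2$ clauses is $1+\Theta(1/K)$, uniformly in the number of domains and in the reliability level $g\ge1/2$. Contracts made of $K$ percentiles cannot achieve this, since their price grows as $n^{1/K}$.

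## I. Introduction

### A. Background

A network slice crosses several autonomous domains. Its service level agreement (SLA) requires the sum of their delays to be at most a deadline $\delta$ with probability at least $g$. The E2E controller cannot configure the domains itself. It gives each of them a locally checkable requirement, and these requirements must imply the SLA whatever else the domains do.

The usual choice is the *percentile split*, which divides $\delta$ additively and $g$ multiplicatively. Kobayashi et al. [1] formalize this split and learn it online under resource budgets.

**Price of Decomposition:** The regret in [1] is measured against the best policy that uses percentile splits. It does not reveal how far that policy is from a controller that configures all domains jointly. This second gap is the cost of the hierarchy itself, and learning cannot reduce it. We ask how large it is, and how much a richer interface between the controllers can reduce it.

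### B. Research Objective and Challenges

**Research Objective:** We seek short contracts that nearly match centralized control, subject to two requirements.

- *(R1) Exact reliability:* the level $g$ is not relaxed. An additive error of $10^{-3}$ is useless for an SLA whose violation probability is $10^{-5}$.
- *(R2) Uniformity:* the length of a contract does not grow with the number of domains or with the reliability, and no distributional family is assumed.

**Challenges:** The standard tools have three limitations.

- *(L1) Rare large delays* make exponential-moment bounds loose.
- *(L2) Many small delays* cannot be rounded up, because the errors accumulate over the domains. Replacing them by their means violates (R1).
- *(L3) Intermediate scales* are too numerous. A grid of relative precision $s$ on $[s^2,1]$ has order $s^{-1}\log(1/s)$ points, so a histogram misses the optimal order $1/s$.

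### C. Our Proposal

We give two constructions.

**(i) Pooled Split:** Part of the latency and reliability budgets is left unassigned and covers the combined fluctuation of all domains. Each domain receives two clauses.

**(ii) Multiscale Contracts:** The delay axis is cut into blocks on a quadratic grid. Fixing the block probabilities addresses (L1). Exponential moments of both signs control the first block and address (L2). In every other block, $O(\sqrt N\log N)$ clauses replace a histogram with $N$ cells, which addresses (L3).

Our contributions are the following.

- **Optimal Contract Length:** To come within a factor $1+s$ of the centralized deadline, $\Theta(1/s)$ clauses per domain are necessary and sufficient.
- **Price of the Current Interface:** The percentile split has price exactly $n$, and no other single clause is better. No fixed number of percentiles has a price bounded in $n$.
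- **Price of Two Clauses:** The pooled split has bounded price. It is asymptotically optimal among two-clause contracts for many domains and high reliability.

### D. Paper Organization and Major Symbols

Sec. II reviews related work. Secs. III and IV define the model and the price. Sec. V presents the constructions and theorems, Sec. VI evaluates a queueing example, and Sec. VII discusses the scope. The proofs are in the appendices.

**Table I. Major symbols**

| Symbol | Meaning |
|---|---|
| $n$, $K$ | Number of domains; clauses per domain |
| $\delta$, $g=1-\varepsilon$ | Deadline; reliability level |
| $X_d$ | Delay of domain $d$ under a centrally chosen configuration |
| $Y_d$ | Any delay that complies with the contract of domain $d$ |
| $a_Z(\theta)$ | Effective latency of $Z$ |
| $\rho_K$, $\rho_K^{\rm pct}$ | Price with $K$ general clauses; with $K$ percentile clauses |

## II. Related Work

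### A. SLA Decomposition

Splitting a delay bound and multiplying the local success probabilities is an established technique in QoS routing [2]. For network slicing, the split has been optimized with learned risk models [3], Bayesian optimization [4], and constrained kernel bandits [1]. Percentile budgets are also used for microservices [5]. Chraiti et al. [6] propose domain contracts based on moment generating functions and derive sufficient conditions for an E2E guarantee. Each of these works fixes a form of contract, whereas we compare all forms with centralized control.

### B. Summaries of Sums of Independent Variables

**(i) Constant-factor summaries.** Our effective latency is the effective bandwidth [7] applied to delay. Kleinberg, Rabani, and Tardos [8] combine that quantity with a separate treatment of large values. Hahn and Klass [9] and Klass and Nowicki [10] show that truncation followed by an exponential bound is accurate in great generality; see also [11]. The bounds in [10] lose constant factors in both the quantile and its level. The pooled split uses this idea of truncation. What we add is exact reliability, the limiting constant $2$, and a matching lower bound for all two-clause contracts.

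**(ii) Fine summaries.** Li and Deshpande [12] and Li and Yuan [13] summarize arbitrary distributions by polynomially many numbers in $1/s$. They relax the threshold by a factor $1+s$ and the probability by an *additive* $s$. De [14] keeps the threshold exact for certain classes of distributions, again with an additive error in probability. Our separation of small and large values follows this literature.

**(iii) Moment methods.** Mu et al. [15] show that exponential moments of both signs govern the monotone additive statistics of bounded variables. Hoeffding [16] reduces extremal problems under moment constraints to laws with few atoms. Our upper and lower bounds, respectively, draw on these two ideas.

**Takeaway.** The general summaries above either lose a constant factor in latency or violate (R1). To our knowledge, neither the order of the price nor its uniform convergence to $1$ was known.

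## III. System Model

**Notation:** We write $[N]=\{1,\dots,N\}$, and logarithms are natural. The variable $Z|B$ is $Z$ conditioned on $Z\in B$. Let $\Lambda_Z(\theta)=\log\mathbb E e^{\theta Z}$. The *effective latency* of $Z$ is
$$a_Z(\theta)=\Lambda_Z(\theta)/\theta,\qquad a_Z(0)=\mathbb EZ,\qquad a_Z(\infty)=\operatorname{ess\,sup}Z .$$
For bounded $Z$, it is continuous and nondecreasing in $\theta$. It is additive over independent variables.

### A. Delay Model

There are $n\ge2$ domains. Throughout, $\varepsilon\in(0,1/2]$ and $g=1-\varepsilon$.

**Assumption 1 (Independent domains).** The domain delays are independent random variables in $[0,\infty)$.

All probabilities may be read as conditional on packet delivery. Assumption 1 is then the distributional form of the independence condition in [1, App. A]. A tuple $(X_d)$ *meets* $(\delta,g)$ if
$$\Pr\Big(\sum_dX_d\le\delta\Big)\ge g .$$

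### B. Admissible Decompositions

**Definition 1 (Contract).** A *clause* is a requirement $\mathbb E\psi(Y)\le0$, where $\psi:[0,\infty)\to\mathbb R$ is Borel and bounded below. A *contract* is a finite list of clauses. A delay *complies* with a contract if it satisfies every clause.

A clause is thus a bound on an average of per-packet measurements. A *percentile clause* has the form $\Pr(Y\le t)\ge\pi$.

We interpret a conditional requirement $\mathbb E[\psi(Y)\mid Y\in B]\le c$ as the clause $\mathbb E[(\psi(Y)-c)\mathbf 1_B(Y)]\le0$. In particular, $a_{Y|B}(\theta)\le\alpha$ is one clause. It uses $\psi(y)=e^{\theta y}/\theta$ for real $\theta\ne0$, $\psi(y)=y$ for $\theta=0$, and $\psi(y)=\mathbf 1\{y>\alpha\}$ for $\theta=\infty$. An equality counts as two clauses.

**Definition 2 (Admissible decomposition).** A *decomposition* assigns a contract to each domain. It is *admissible for* $(\delta,g)$ if every tuple of independent complying delays meets $(\delta,g)$.

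**Example 1 (Percentile split [1]).** Take nonnegative weights with $\sum_dw_d\le1$ and $\sum_d\eta_d\le1$. The clauses $\Pr(Y_d\le w_d\delta)\ge g^{\eta_d}$ form an admissible decomposition with one clause per domain.

## IV. The Price of Decomposition

**Definition 3 (Price).** The price $\rho_K(n,\varepsilon)$ is the infimum of all $\rho$ with the following property. Whenever $\delta>0$ and $(X_d)$ meets $(\delta,g)$, there is a decomposition with at most $K$ clauses per domain such that

1. every $X_d$ complies with its contract, and
2. the decomposition is admissible for $(\rho\delta,g)$.

Allowing only percentile clauses defines $\rho_K^{\rm pct}(n,\varepsilon)$.

**Operational Meaning:** Give each domain an arbitrary set of configurations, each with a resource cost and a delay law.

If $\rho>\rho_K$, any centralized solution for the deadline $\delta/\rho$ complies with some decomposition that is admissible for $\delta$. When each domain picks its cheapest complying configuration, the SLA holds and no domain spends more than in that centralized solution.

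If $\rho<\rho_K$, there is a network with one configuration per domain that meets $(\delta/\rho,g)$ but complies with no $K$-clause decomposition admissible for $(\delta,g)$. Every hierarchical policy then rejects the request, however well it has learned the network.

## V. Proposed Method

### A. Pooled Split

Take weights as in Example 1, and let $w_0=1-\sum_dw_d$ and $\eta_0=1-\sum_d\eta_d$ be their slack. Choose cutoffs $h_d\in[0,\infty]$. Choose either $\theta=\infty$ or a finite $\theta>0$ with
$$e^{-\theta w_0\delta}\le1-g^{\eta_0}.\tag{1}$$
Domain $d$ receives the two clauses
$$\Pr(Y_d\le h_d)\ge g^{\eta_d},\qquad a_{Y_d|[0,h_d]}(\theta)\le w_d\delta.\tag{2}$$

**Admissibility:** All cutoffs hold with probability at least $g^{1-\eta_0}$. Given this event, the delays remain independent. By Markov's inequality, their sum then exceeds $\delta$ with probability at most $e^{-\theta w_0\delta}$, and it never does so if $\theta=\infty$. Hence the SLA holds with probability at least $g^{1-\eta_0}g^{\eta_0}=g$.

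The choice $h_d=w_d\delta$, $\theta=\infty$ recovers the percentile split. For that split, slack is wasteful, and [1] removes it. In (2), the slack becomes a reserve shared by all domains.

### B. Multiscale Contracts

Rescale so that $\delta=1$, and let $(X_d)$ meet $(1,g)$. Fix an integer $m\ge53$ and put $s=1/m$.

**(i) Blocks and Cells:** Define the blocks
$$B_1=[0,s^2],\qquad B_j=\big((j-1)^2s^2,\;j^2s^2\big]\quad(2\le j\le m),\qquad B_\infty=(1,\infty).$$
For $2\le j\le m$, let $b_j=(j-1)^2s^2$, and cut $B_j$ into $N_j=\lceil m/j\rceil$ right-closed cells of equal length $\Delta_j$. Then
$$\Delta_j\le(2j-1)js^3\le6s\,b_j.\tag{3}$$
The *rounded value* $\hat x$ is $x$ on $B_1$, the right endpoint of the cell containing $x$ on $(s^2,1]$, and $\infty$ on $B_\infty$. Thus $x\le\hat x$ always, and $\hat x\le(1+6s)x$ for $x\le1$.

The first group of clauses is:

- **(C1)** $\Pr(Y_d\in B)\le\Pr(X_d\in B)$ for each of the $m+1$ blocks.

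The blocks partition $[0,\infty)$, so (C1) forces equality. Below, we omit the clauses for blocks of probability zero.

**(ii) Clauses for the First Block:** Let $Z_d$ have the law of $X_d|B_1$, with $Z_d=0$ if $\Pr(X_d\in B_1)=0$. Put
$$A(\theta)=\sum_da_{Z_d}(\theta).$$
For each $v\in\{s,2s,\dots,4+s\}$ attained by $A$ on $\mathbb R$, choose one point where $A=v$. Let $\mathcal T$ consist of these points and $\infty$, so that $|\mathcal T|\le4m+2$. We impose:

- **(C2)** $a_{Y_d|B_1}(\theta)\le a_{Z_d}(\theta)$ for all $\theta\in\mathcal T$.

**(iii) Clauses for the Other Blocks:** Fix $d$ and $2\le j\le m$ with $N=N_j\ge2$. Blocks with one cell need no further clauses. Let $p$ and $q$ be the laws on $[N]$ of the cell index of $X_d|B_j$ and $Y_d|B_j$, respectively. Put $H=2N^2$, and let $i_*$ be the least index with $p_{i_*}\ge e^{-H}$.

Choose a finite set $\mathcal G\subset\{\theta:N^{-2}\le|\theta|\le H\}$ that contains $\pm N^{-2}$ and $\pm H$. We require two properties of neighboring points of the same sign: their magnitudes differ by a factor of at most $1+N^{-1/2}$, and $\Lambda_p'$ changes by at most $\sqrt N$ between them. Since $\Lambda_p'$ is nondecreasing with values in $[1,N]$, we can take $|\mathcal G|=O(\sqrt N\log N)$.

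Given a *pinned cell* $k\in[N]$, we impose:

- **(C3)** $\sum_iq_ie^{\theta i}=\sum_ip_ie^{\theta i}$ and $\sum_iq_i\,ie^{\theta i}=\sum_ip_i\,ie^{\theta i}$ for all $\theta\in\mathcal G$;
- **(C4)** $\sum_{i:p_i=0}q_i\le0$ and $\sum_{i:p_i>0}q_i/p_i\le N$;
- **(C5)** $q_k\ge p_k$ and $q_{i_*}\ge p_{i_*}$.

These groups control the effective latency for moderate, large positive, and large negative $\theta$, respectively.

**(iv) Choice of the Pinned Cells:** Let $p^k$ be obtained from $p$ by moving to $i_*$ the mass of every index $i<i_*$ other than $k$. For a choice $\mathbf k=(k_{d,j})$ of all pinned cells, let $X_d^{\mathbf k}$ have the law obtained from that of $\hat X_d$ by making this change in each block. We choose $\mathbf k$ to maximize
$$\Pr\Big(\sum_dX_d^{\mathbf k}\le1+31s\Big).\tag{4}$$

The cells below $i_*$ are very unlikely, but (R1) does not allow us to ignore them. The analysis shows that protecting just one of them in each block is enough.

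### C. Theoretical Guarantees

**Theorem 1 (Multiscale contracts).** There is an absolute constant $C_1$ such that the contracts (C1)–(C5) have at most $C_1m$ clauses each. Every $X_d$ complies with its contract, and the decomposition is admissible for $(1+56/m,\,g)$.

The proof is in Appendix A. Theorem 1 supplies the upper bound in part (iii) of our main result.

**Theorem 2 (Price of decomposition).** Let $n\ge2$, $\varepsilon\in(0,1/2]$, and $L=\log(1/\varepsilon)$.

*(i) One clause:* $\rho_1(n,\varepsilon)=n$, and the percentile split attains this value.

*(ii) Two clauses:* $2-4/n\le\rho_2(n,\varepsilon)\le9$. If $L>\log(8L+6)$, then also
$$\rho_2(n,\varepsilon)\le\frac{2L+1}{L-\log(8L+6)}.$$
The pooled split achieves both upper bounds. In particular, $\sup_n\rho_2(n,\varepsilon)\to2$ as $\varepsilon\to0$.

*(iii) $K$ clauses:* There is an absolute constant $C$ such that, for every $K\ge2$,
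$$1+\frac1{2K-1}\;\le\;\rho_K(n,\varepsilon)\;\le\;1+\frac CK .$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The lower bounds use finitely supported delays. They hold although the clauses may be chosen with full knowledge of every delay law.

The next result shows that adding percentiles to the current interface is not enough.

**Theorem 3 (Percentile contracts).** For all $n\ge2$, $K\ge1$, and $\varepsilon\in(0,1/2]$,
$$\frac{\varepsilon\,n^{1/K}}{(K+1)^3}\;\le\;\rho_K^{\rm pct}(n,\varepsilon)\;\le\;2n^{1/K}.$$

Finally, the order $1/K$ is not an artifact of requiring exact reliability.

**Proposition 1 (Relaxed reliability).** Let $\Gamma\ge1$, $M=\lfloor(4K+2)\Gamma\rfloor+1$, and $\varepsilon\le2^{-M}/M$. Weaken Definition 3 by requiring admissibility only for $(\rho\delta,\,1-\Gamma\varepsilon)$. The price with $K$ clauses is still at least $1+1/M$.

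Both results are proved in Appendix D.

## VI. Evaluation

**Setup:** The gap is not confined to extremal instances. Let every domain have an exponential delay of mean $1$, as for the sojourn time of an M/M/1 queue, and let $g=0.9999$. We compute the smallest deadline that each method certifies.

- For centralized control, it is the Erlang quantile.
- For the percentile split, it is $-n\log(1-g^{1/n})$. Equal shares are optimal because $\log(1-e^{-t})$ is concave.
- For the pooled split with $h_d=\infty$ and $\eta_d=0$, it is the root $x>n$ of $x-n-n\log(x/n)=L$.

**Table II. Smallest certified deadline, with the ratio to centralized control**

| $n$ | Centralized | Percentile split | Pooled split |
|---|---|---|---|
| 3 | 13.9 | 30.9 (2.22) | 17.5 (1.26) |
| 10 | 26.2 | 115.1 (4.40) | 30.3 (1.16) |

**Result:** The mean M/M/1 sojourn time is the reciprocal of the spare service rate. With three identical domains, the best percentile split therefore needs $2.22$ times the spare rate of centralized control. The pooled split needs $1.26$ times that rate.

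## VII. Discussion

### A. Relation to Online Learning

The price is the loss that remains once the best decomposition has been found. Like the best percentile split, our contracts depend on the delay laws. Their admissibility does not: contracts built from any nominal tuple that meets the SLA are admissible, even if that tuple is wrong. A domain may also deliver any delay that is stochastically smaller than a complying one.

For a fixed cutoff, and with equality in (1), the pooled split is described by two points of an $n$-dimensional simplex. It adds one coordinate to each of the two latency-related simplices in [1], so it can serve as the action space of the same learner. We do not analyze the regret of learning these contracts, and we have not optimized the constant $C$.

### B. Other SLA Components

The throughput and non-drop events in [1] are intersections of domain events. Under independence their probabilities factor, so one clause per domain decomposes them without loss. Among the three components of that model, only latency has a price greater than $1$.

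## VIII. Conclusion

We determined how much hierarchical management loses against centralized control for probabilistic latency guarantees with independent domains. The price is $n$ with one clause per domain, bounded with two, and $1+\Theta(1/K)$ with $K\ge2$. The loss of the standard percentile split therefore comes from its interface. Autonomous domains can approach centralized performance with contracts whose length depends only on the desired accuracy.

## Appendix A. Proof of Theorem 1

We first show that effective latencies determine a distribution function up to a small shift (Sec. A-A). We then derive a comparison of sums (Sec. A-B), analyze one block (Sec. A-C), and combine the results (Sec. A-D).

### A. From Effective Latencies to Distribution Functions

For a bounded variable $U$ and real $\theta$, let $\Pr_\theta$ be the *tilted* law, with density $e^{\theta U-\Lambda_U(\theta)}$. Every event $E$ satisfies
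$$\Pr(E)=\mathbb E_\theta\big[e^{\Lambda_U(\theta)-\theta U}\mathbf 1_E\big].\tag{5}$$
The tilted mean $\Lambda_U'(\theta)$ is nondecreasing. It takes every value strictly between $\operatorname{ess\,inf}U$ and $\operatorname{ess\,sup}U$. Independent summands of $U$ remain independent under $\Pr_\theta$. Define
$$I_U^\pm(y)=\sup_{\pm\theta\ge0}\theta\big(y-a_U(\theta)\big),\qquad \Phi_U(y)=\tfrac12\Big(1+e^{-I_U^-(y)}-e^{-I_U^+(y)}\Big),$$
where the suprema are over real $\theta$. The next lemma is a form of Cramér's classical change-of-measure argument.

**Lemma 1.** Let $\sigma>0$. Suppose that every tilt of $U$ with mean at most $2$ has variance at most $\sigma^2/2$. Then, for $y\le2-\sigma$,
$$\Pr(U\le y-2\sigma)\le\Phi_U(y)\le\Pr(U\le y+2\sigma).$$

*Proof.* By Chebyshev's inequality, a tilt with mean $z\le2$ gives probability at least $1/2$ to $(z-\sigma,z+\sigma)$. Put $\mu=\mathbb EU$ and $u=\operatorname{ess\,inf}U$. Suppose first that $y\le\mu$. Then $I_U^+(y)=0$, so $\Phi_U(y)=e^{-I}/2$ with $I=I_U^-(y)$.

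*1) Left Inequality:* It is trivial if $y\le u$. Otherwise, take $\theta\le0$ with tilted mean $y$. This $\theta$ attains the supremum defining $I$. On $\{U\le y-2\sigma\}$, the exponential in (5) is at most $e^{-I}$. This event has tilted probability at most $1/2$, which proves the inequality.

*2) Right Inequality:* We show that $\Pr(U<y+2\sigma)\ge e^{-I}/2$. If $y<u$, then $I=\infty$. If $y+\sigma\ge\mu$, the tilt $\theta=0$ gives $\Pr(U<y+2\sigma)\ge1/2$. Otherwise, take $\theta<0$ with tilted mean $y+\sigma$. On $\{y<U<y+2\sigma\}$, the exponential in (5) is at least $e^{\Lambda_U(\theta)-\theta y}\ge e^{-I}$. This event has tilted probability at least $1/2$.

*3) The Case $y\ge\mu$:* Now $\Phi_U(y)=1-e^{-I_U^+(y)}/2$. Apply steps 1 and 2 to $-U$ and $-y$. They use only tilts of $U$ with mean $\mu$, $y-\sigma$, or $y$, and these means are at most $2$. We obtain
$$\Pr(U\ge y+2\sigma)\le\tfrac12e^{-I_U^+(y)}\le\Pr(U>y-2\sigma).$$
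Taking complements completes the proof. ∎

### B. Comparison of Sums

**Lemma 2.** We have $A(0)\le4$. For every real $\theta$ with $A(\theta)\le4$, there is $\theta^+\in\mathcal T$ such that $\theta^+\ge\theta$ and $A(\theta^+)\le A(\theta)+s$.

*Proof.* Realize $Z_d$ as $X_d$ when $X_d\in B_1$, and as an independent draw from the law of $Z_d$ otherwise. On $\{\sum_dX_d\le1\}$, at most $s^{-2}$ domains lie outside $B_1$, so $\sum_dZ_d\le2$. Hence $\Pr(\sum_dZ_d\le2)\ge1/2$.

The variance of $\sum_dZ_d$ is at most its mean $A(0)$. If $A(0)>2$, the one-sided Chebyshev inequality gives $(A(0)-2)^2\le A(0)$. Therefore $A(0)\le4$.

For the second claim, let $v$ be the least multiple of $s$ exceeding $A(\theta)$. If $A$ attains $v$, take the corresponding point of $\mathcal T$. Otherwise, continuity gives $A(\infty)\le v$, and we take $\theta^+=\infty$. ∎

**Lemma 3.** Let $(U_d)$ and $(V_d)$ be tuples of independent rounded delays with the same block probabilities as $(X_d)$, where the value $\infty$ counts as lying in $B_\infty$. Suppose that the following hold for every $d$, on all blocks of positive probability:

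- **(B1)** $a_{V_d|B_j}(\theta)\le a_{U_d|B_j}(\theta)+\Delta_j$ for all real $\theta$ and $2\le j\le m$;
- **(B2)** $U_d|B_1$ has the law of $Z_d$, and $V_d$ satisfies (C2).

Then, for $t\le2-22s$,
$$\Pr\Big(\sum_dV_d\le t+25s\Big)\ge\Pr\Big(\sum_dU_d\le t\Big).$$

*Proof.* *1) Conditioning on the Blocks:* The vector of block labels has the same law for both tuples. It suffices to prove the inequality given each label vector $(j_d)$ of positive probability. Let $U$ and $V$ be the two sums under this conditioning, and let $\mathcal P=\{d:j_d=1\}$.

The right side is zero if some label is $\infty$ or if $\sum_{d\notin\mathcal P}b_{j_d}>2$. In the remaining case, $b_j\ge s^2$ and (3) give
$$n-|\mathcal P|\le2s^{-2},\qquad\sum_{d\notin\mathcal P}\Delta_{j_d}\le12s.\tag{6}$$

*2) Tilted Variances:* Any law on $B_1$ has variance at most $s^2$ times its mean. For $j\ge2$, the block $B_j$ has length at most $3(j-1)s^2$, so any law on it has variance at most $\frac94s^2b_j$ and mean at least $b_j$. Every tilt of $U$ or $V$ therefore has variance at most $\frac94s^2$ times its mean. Lemma 1 applies to both with $\sigma=3s$.

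*3) Effective Latencies:* Suppose that $\theta\le0$ or $a_U(\theta)\le2$. In the first case, $A(\theta)\le A(0)\le4$. In the second, (6) gives $A(\theta)\le2+s^2(n-|\mathcal P|)\le4$. With $\theta^+$ from Lemma 2, monotonicity and (B2) yield
$$\sum_{d\in\mathcal P}a_{V_d|B_1}(\theta)\le\sum_{d\in\mathcal P}a_{Z_d}(\theta^+)\le\sum_{d\in\mathcal P}a_{Z_d}(\theta)+s .$$
The last step holds because the increments $a_{Z_d}(\theta^+)-a_{Z_d}(\theta)$ are nonnegative and sum to at most $s$ over all domains. Adding (B1) and using (6), we get
$$a_V(\theta)\le a_U(\theta)+13s.\tag{7}$$

*4) Distribution Functions:* Put $y=t+6s$. Since (7) holds for all $\theta\le0$, we have $I_V^-(y+13s)\le I_U^-(y)$. Only those $\theta$ with $a_U(\theta)<y\le2$ contribute positive terms to $I_U^+(y)$, so (7) also gives $I_V^+(y+13s)\ge I_U^+(y)$. By Lemma 1,
$$\Pr(U\le t)\le\Phi_U(t+6s)\le\Phi_V(t+19s)\le\Pr(V\le t+25s).\qquad∎$$

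### C. Analysis of One Block

**Lemma 4.** In the setting of Sec. V-B(iii), let $\bar p=N^{-1}\sum_{k=1}^Np^k$. The following hold for all real $\theta$.

(i) $a_{\bar p}(\theta)\le a_p(\theta)+1$.

(ii) If $q$ satisfies (C3)–(C5) with pinned cell $k$, then $a_q(\theta)\le a_{p^k}(\theta)+1$.

*Proof.* *1) Proof of (i):* We have $\bar p_i=p_i/N$ for $i<i_*$ and $\bar p_i=p_i$ for $i>i_*$. Each mass below $i_*$ is smaller than $p_{i_*}$, so $p_{i_*}\le\bar p_{i_*}\le Np_{i_*}$. Thus $|\Lambda_{\bar p}-\Lambda_p|\le\log N$, which proves (i) for $|\theta|\ge N$.

Let $|\theta|\le N$, and put $E=\max_ie^{\theta i}$. Passing from $p$ to $\bar p$ moves mass at most $Ne^{-H}$ over a distance at most $N$. The two moment generating functions therefore differ by at most $N^2e^{-H}|\theta|E$. Both are at least $e^{-N^2}E$. Hence
$$|\Lambda_{\bar p}(\theta)-\Lambda_p(\theta)|\le N^2e^{-N^2}|\theta|\le|\theta|.$$
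This proves (i), with $\theta=0$ following by continuity.

*2) Proof of (ii) for $\theta\ge-H$:* The law $p^k$ is obtained by moving mass upward, so $a_p\le a_{p^k}$. It suffices to show $a_q(\theta)\le a_p(\theta)+1$.

Suppose that $N^{-2}\le|\theta|\le H$. By (C3), $\Lambda_q$ and $\Lambda_p$ have equal values and equal derivatives on $\mathcal G$. Both are convex, so between two neighboring grid points their derivatives lie in a common interval of length at most $\sqrt N$. Let $\theta'$ be the nearest grid point with the sign of $\theta$ and $|\theta'|\le|\theta|$. Then
$$|\Lambda_q(\theta)-\Lambda_p(\theta)|\le\sqrt N\,|\theta-\theta'|\le|\theta'|\le|\theta|.$$

Suppose that $|\theta|\le N^{-2}$. Hoeffding's lemma [17, Lemma 2.2] gives $|a_p(\xi)-a_p(0)|\le|\xi|N^2/8$ for all real $\xi$. Therefore
$$a_q(\theta)\le a_q(N^{-2})=a_p(N^{-2})\le a_p(\theta)+\tfrac14 .$$

Suppose that $\theta\ge H$. By (C4), $q_i\le Np_i$ for every $i$. Hence $a_q(\theta)\le a_p(\theta)+(\log N)/\theta\le a_p(\theta)+1$.

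*3) Proof of (ii) for $\theta\le-H$:* Apart from a possible atom at $k$, the law $p^k$ is supported on $\{i\ge i_*\}$. By (C5) and $p_{i_*}\ge e^{-H}$,
$$\sum_ip_i^ke^{\theta i}\le\mathbf 1\{k<i_*\}\,p_ke^{\theta k}+e^{\theta i_*}\le e^H\sum_iq_ie^{\theta i}.$$
Taking logarithms and dividing by $\theta<0$ gives $a_{p^k}(\theta)\ge a_q(\theta)-H/|\theta|\ge a_q(\theta)-1$. ∎

A rounded delay in $B_j$ whose cell index has law $p$ has effective latency $b_j+\Delta_ja_p(\Delta_j\theta)$. Each inequality in Lemma 4 thus becomes an inequality of the form (B1). For a block with one cell, (B1) is automatic.

### D. Completion of the Proof

*1) Compliance and Length:* Each $X_d$ satisfies (C1)–(C5) by construction. Groups (C1) and (C2) contain at most $5m+3$ clauses. Since $N_j\le2m/j$, the number of remaining clauses is at most a constant times
$$\sum_{j=2}^m\sqrt{\frac{2m}j}\,\log\frac{2m}j\;\le\; m\int_0^1\sqrt{\frac2x}\,\log\frac2x\,dx=O(m).$$

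*2) Averaging over the Pinned Cells:* Rounding gives $\Pr(\sum_d\hat X_d\le1+6s)\ge g$. Let $\bar X_d$ be obtained from $\hat X_d$ by replacing $p$ with $\bar p$ in every block. Lemmas 3 and 4(i) give
$$\Pr\Big(\sum_d\bar X_d\le1+31s\Big)\ge g .$$
Choose all pinned cells independently and uniformly. The average of the joint law of $(X_d^{\mathbf k})_d$ is then the joint law of the independent variables $(\bar X_d)_d$. The maximum in (4) is therefore at least $g$.

*3) Admissibility:* Fix the maximizing $\mathbf k$, and let $(Y_d)$ be any independent complying delays. By (C1), (C2), and Lemma 4(ii), Lemma 3 applies with $U_d=X_d^{\mathbf k}$, $V_d=\hat Y_d$, and $t=1+31s$. Its condition $t\le2-22s$ holds because $m\ge53$. Since $Y_d\le\hat Y_d$,
$$\Pr\Big(\sum_dY_d\le1+56s\Big)\ge\Pr\Big(\sum_dX_d^{\mathbf k}\le1+31s\Big)\ge g.\qquad∎$$

## Appendix B. Upper Bounds in Theorem 2

Let $(X_d)$ meet $(1,g)$, and define $\eta_d$ by $g^{\eta_d}=\Pr(X_d\le1)$. The SLA event requires every $X_d\le1$, so $\sum_d\eta_d\le1$.

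### A. One Clause

The clauses $\Pr(Y_d\le1)\ge g^{\eta_d}$ form a percentile split of $(n,g)$, and the $X_d$ comply. Hence $\rho_1\le n$. ∎

### B. Two Clauses

*1) Reduction:* Let $W_d$ be independent with the laws of $X_d|[0,1]$. Put $W=\sum_dW_d$ and $\varepsilon_0=\Pr(W>1)$. The SLA reads $g\le g^{1-\eta_0}(1-\varepsilon_0)$, so
$$\varepsilon_0\le1-g^{\eta_0}\le\varepsilon .$$
For a deadline $c$, use the pooled split with $h_d=1$ and $w_d=a_{W_d}(\theta)/c$. The $X_d$ comply.

If $\operatorname{ess\,sup}W\le c$, then $\theta=\infty$ is valid. A finite $\theta>0$ is valid whenever $e^{\Lambda_W(\theta)-\theta c}\le\varepsilon_0$, because this gives both $w_0\ge0$ and (1).

Suppose that $\Pr_\theta(1<W\le y)\ge e^{-\ell}$ for some $\theta\ge0$. By (5),
$$\varepsilon_0\ge e^{\Lambda_W(\theta)-\theta y-\ell}.\tag{8}$$
If $\theta>0$, the deadline $c=y+\ell/\theta$ is therefore valid.

*2) The Bound $9$:* We may assume $\operatorname{ess\,sup}W>4$. Since $W_d\in[0,1]$, every tilt of $W$ has variance at most its mean. Equivalently, $\Lambda_W''\le\Lambda_W'$.

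We have $\Pr(W\le1)\ge1/2$. By the one-sided Chebyshev inequality, either $\mathbb EW\le1$ or $(\mathbb EW-1)^2\le\mathbb EW$. In both cases, $\mathbb EW<2.62$.

Choose $\theta$ with tilted mean $4$. Integrating $\Lambda_W''\le\Lambda_W'$ gives $\theta\ge\log(4/2.62)>0.42$. Chebyshev's inequality gives $\Pr_\theta(1<W<7)\ge5/9$. Hence $c\le7+\log(9/5)/0.42<9$.

*3) The Bound for Small $\varepsilon$:* If $\varepsilon_0=0$, then $c=1$ is valid. Otherwise, $\Pr_\theta(W\le1)\to0$ as $\theta\to\infty$, so some $\theta\ge0$ has $\Pr_\theta(W\le1)=1/2$. Put $\beta=1/L$ and $\pi=\Pr_\theta(1<W\le2+\beta)$.

Let $\phi$ be $0$ on $(-\infty,1]$, $1$ on $[1+\beta,\infty)$, and linear in between. The Efron–Stein inequality [17, Thm. 3.1] states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_d\mathbb E(f-f_d)^2$ whenever $f_d$ does not depend on the $d$th variable. Apply it under $\Pr_\theta$ with $f=\phi(W)$ and $f_d=\phi(W-W_d)$.

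All differences $f-f_d$ vanish unless $1<W\le2+\beta$. On that event, $\sum_d(f-f_d)^2\le\sum_dW_d/\beta\le(2+\beta)/\beta$. Therefore
$$\tfrac12\big(\tfrac12-\pi\big)\le\Pr\nolimits_\theta(f=0)\Pr\nolimits_\theta(f=1)\le\operatorname{Var}_\theta f\le\pi\,\frac{2+\beta}\beta ,$$
which gives $\pi\ge1/(8L+6)$.

Thus (8) holds with $y=2+\beta$ and $\ell=\log(8L+6)$. Since $\Lambda_W(\theta)\ge0$ and $\varepsilon_0\le e^{-L}$, it also gives $\theta\ge(L-\ell)/(2+\beta)>0$. Hence
$$c=2+\beta+\frac\ell\theta\le\frac{(2+\beta)L}{L-\ell}=\frac{2L+1}{L-\ell}.\qquad∎$$

### C. $K$ Clauses

If $K\ge53C_1$, apply Theorem 1 with $m=\lfloor K/C_1\rfloor$. If $2\le K<53C_1$, use $\rho_K\le\rho_2\le9$. In both cases, $\rho_K\le1+424\,C_1/K$. ∎

## Appendix C. Lower Bounds in Theorem 2

Each proof perturbs a complying law in a direction that leaves all its clause expectations unchanged. For a finite support, we call a signed measure $v$ a *hidden direction* of a contract if it has total mass $0$, has maximum norm $1$, and integrates every clause function to $0$. A contract with $K$ clauses has a hidden direction on any $K+2$ points.

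### A. One Clause

For small $r>0$, give every domain the law $p$ with masses
$$\big(\lambda(1-r),\ \lambda r,\ 1-\lambda\big)\quad\text{at}\quad(0,\ 1,\ n),\qquad\text{where }\lambda^n(1-n^2r^2)=g .$$
Given that no delay equals $n$, two or more delays equal $1$ with probability at most $n^2r^2$. So the tuple meets $(1,g)$.

Fix $c<n$. Suppose that, for every small $r$, the tuple complies with a one-clause decomposition admissible for $(c,g)$. Choose hidden directions $v_d$ with $v_d(1)\ge0$.

For small $r$, both $p\pm\lambda rv_d$ are complying laws. Perturb only domain $d$. Admissibility requires that, with probability at least $g$, no delay equals $n$. This gives $\lambda^n(1-r|v_d(n)|)\ge g$, so $|v_d(n)|\le n^2r$. Hence $v_d\to(-1,1,0)$ as $r\to0$.

The mass $1-\lambda$ tends to $1-g^{1/n}>0$. For small $r$, we can therefore move every domain along $v_d$ until its mass at $0$ vanishes, while the other masses stay nonnegative. The resulting delays comply, and their sum is always at least $n>c$. This contradicts admissibility. ∎

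### B. Two Clauses

For $n\le4$, the bound follows from Sec. C-C. Let $n\ge5$, $\gamma=2/n$, and fix $c<2-2\gamma=(n-2)\gamma$.

*1) Instance:* Fix $\beta>0$ with $(1+\beta)g^{1/n}<1$. For small $r>0$, give every domain the law $p$ with masses
$$\big(\lambda(1-r),\ \lambda r,\ \lambda\beta,\ 1-\lambda-\lambda\beta\big)\quad\text{at}\quad(0,\ \gamma,\ 1-\gamma,\ 2),$$
where $\lambda^n(1+n\beta)(1-n^2r^2)=g$.

For any laws on these four points, let $G$ be the probability that no delay equals $2$ and at most one equals $1-\gamma$. Write $x_d$ for the mass of domain $d$ on $\{0,\gamma\}$, and $y_d$ for its mass at $1-\gamma$. When all $x_d>0$,
$$G=S\prod_dx_d,\qquad S=1+\sum_d\frac{y_d}{x_d}.$$
On the event defining $G$, the sum is at most $1$ unless two delays equal $\gamma$. Our tuple thus has success probability at least $G\,(1-n^2r^2)=g$, so it meets $(1,g)$.

Suppose that, for every small $r$, it complies with a two-clause decomposition admissible for $(c,g)$. Since $c<2-2\gamma$, every complying tuple on these points has $G\ge g$. Choose hidden directions $v_d$ with $v_d(\gamma)\ge0$. Regard $G$ as a function of $(t_d)$ through the laws $p+t_dv_d$. It is affine in each $t_d$.

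*2) First-Order Condition:* The values $t_d=\pm\lambda r$ give complying laws for small $r$, and $G(0)-g=O(r^2)$. Hence $\partial_dG(0)=O(r)$.

Let $r\to0$ along a sequence on which each $v_d$ converges, say to $v_d^*$. The limiting function $G$ satisfies $G(0)=g$ and $\partial_dG(0)=0$. The three masses other than $\lambda r$ have positive limits, and $v_d(\gamma)\ge0$. Therefore $G\ge g$ on a cube $[0,t_0]^n$ that does not depend on $r$, and the same holds in the limit.

*3) Second-Order Condition:* For $d\ne d'$, restrict the limiting function to these two coordinates. It equals $g+t_dt_{d'}\,\partial_d\partial_{d'}G(0)$, so this mixed derivative is nonnegative.

Put $\alpha_d=\partial_d\log x_d$ and $\zeta_d=\partial_d\log S$, evaluated at $0$. The first-order condition says $\alpha_d+\zeta_d=0$. Since $\partial_d\partial_{d'}S=0$,
$$0\le\partial_d\partial_{d'}G(0)=g\,(\alpha_d\alpha_{d'}+\alpha_d\zeta_{d'}+\alpha_{d'}\zeta_d)=-g\,\alpha_d\alpha_{d'} .$$
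Among any three nonzero real numbers, two have a positive product. So at most two of the $\alpha_d$ are nonzero.

*4) Contradiction:* At least $n-2$ domains have $\alpha_d=\zeta_d=0$. For each of them, $v_d^*$ changes neither $x_d$ nor $y_d$, so $v_d^*=(-1,1,0,0)$. For small $r$ in our sequence, move these domains along $v_d$ until their mass at $0$ vanishes. The other masses stay nonnegative. The resulting delays comply, and their sum is always at least $(n-2)\gamma>c$. ∎

### C. $K$ Clauses

Let $M=2K-1$, and give domains $3,\dots,n$ zero delay. Represent a law on $\{0,\dots,M+1\}$ by the vector in $\mathbb R^{2K}$ of its masses on $\{0,\dots,M\}$. If the first two domains have laws $p$ and $q$, then for every $c\in[M,M+1)$ the sum is at most $c$ with probability
$$G(p,q)=\sum_{i+j\le M}p_iq_j .$$
The matrix of this bilinear form is anti-triangular with ones on the antidiagonal, so the form is nondegenerate.

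Choose laws with full support and $G(p,q)=g$. They are obtained by starting near the point mass at $0$ and scaling the vectors down. This tuple meets $(M,g)$.

Suppose that it complies with a $K$-clause decomposition admissible for $(c,g)$, where $M\le c<M+1$. The perturbations that preserve all clause expectations of domains 1 and 2 form subspaces $V_1,V_2\subset\mathbb R^{2K}$, each of dimension at least $K$. Admissibility gives
$$G(p+u,\,q+v)\ge G(p,q)$$
for all small $u\in V_1$ and $v\in V_2$.

Taking $v=0$ and changing the sign of $u$ shows that $G(u,q)=0$. Likewise $G(p,v)=0$, and a further change of sign gives $G(u,v)=0$. Since $G(p,q)>0$, we have $q\notin V_2$. Thus $V_1$ is $G$-orthogonal to $V_2\oplus\mathbb Rq$, which has dimension at least $K+1$. Nondegeneracy then requires $K+(K+1)\le2K$, which is impossible. Hence $\rho_K\ge(M+1)/M$. ∎

## Appendix D. Percentile Contracts and Relaxed Reliability

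### A. Proof of Theorem 3

Put $R=n^{1/K}$.

*1) Upper Bound:* Let $(X_d)$ meet $(1,g)$. Impose $\Pr(Y_d\le R^{-j})\ge\Pr(X_d\le R^{-j})$ for $0\le j<K$. Let $\tilde X_d$ be $X_d$ rounded up to the nearest of these thresholds, or $\infty$ if $X_d>1$. Every complying $Y_d$ is stochastically dominated by $\tilde X_d$. On $\{\sum_dX_d\le1\}$,
$$\sum_d\tilde X_d\le\sum_d\big(RX_d+R^{1-K}\big)\le2R .$$

*2) Lower Bound:* If $R\le4(K+1)$, the claimed bound is below $1$ and follows from Sec. C-C. Otherwise, let $X_d=R^j$ with probability $(K+1)R^{-j}$ for $j\in[K]$, and let $X_d=1$ with the remaining probability. Then $\mathbb EX_d\le(K+1)^2$. By Markov's inequality, the tuple meets $(\delta,g)$ with $\delta=n(K+1)^2/\varepsilon$.

In each domain, one of the $K+1$ intervals $[R^j,R^{j+1})$, $0\le j\le K$, contains no threshold of the contract. Moving the atom at $R^j$ to $R^{j+1}$ then preserves compliance. At least $n/(K+1)$ domains share the same $j$, and we make this move in all of them.

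If $j=0$, the new sum is always at least $nR/(K+1)$.

If $j\ge1$, the number of these domains in which the moved atom occurs is binomial, with mean $\mu\ge nR^{-j}\ge1$. Every median of a binomial law is at least the integer part of its mean [18]. This number is therefore at least $\lfloor\mu\rfloor\ge\mu/2$ with probability greater than $1/2$. On that event, the new sum is at least $nR/2\ge nR/(K+1)$.

In both cases, admissibility requires $\rho\delta\ge nR/(K+1)$, which is the claim. ∎

### B. Proof of Proposition 1

Choose $\kappa\in(0,1/M]$ with $M\kappa^22^{-M}=\varepsilon$. Give domains $3,\dots,n$ zero delay. For $y\in\mathbb R_+^M$ with $\sum_jy_j=M$, define
$$\Pr(Y_1=j)=\kappa2^{-j}y_j,\qquad\Pr(Y_2=j)=\kappa2^{-j}y_{M+1-j}\qquad(j\in[M]),$$
and put the remaining mass at $0$. Let $(X_1,X_2)$ correspond to $y=(1,\dots,1)$. Then
$$\Pr(X_1+X_2>M)\le\sum_{l>M}M\kappa^22^{-l}=\varepsilon .$$

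Fix any $K$-clause contracts with which $X_1$ and $X_2$ comply. The vectors $y$ that preserve all $2K$ clause expectations form a nonempty polytope, defined by nonnegativity and $2K+1$ equations. A vertex of this polytope has at most $2K+1$ nonzero coordinates. At that vertex, the Cauchy–Schwarz inequality gives
$$\Pr(Y_1+Y_2=M+1)=\kappa^22^{-M-1}\sum_jy_j^2\ge\frac{\varepsilon M}{4K+2}>\Gamma\varepsilon .$$
These delays comply, so the contracts are not admissible for $(c,\,1-\Gamma\varepsilon)$ for any $c<M+1$. ∎
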